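# When Can Partially Paired Normal Data Beat the Paired *t*-Test? Exact Tests and a Sharp Power Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for partially paired data are meant to recover the power that the paired *t*-test loses by discarding incomplete pairs. We determine how far this can be guaranteed in finite samples, for two-sided tests and bivariate normal data with unknown covariance matrix and values missing completely at random. No test improves on the paired *t*-test at all effect sizes. If only one group has unpaired observations, none improves on it even at all small effect sizes. If both groups have them, at least five in total, an explicit exact test is strictly more powerful for every covariance matrix and every standardized effect up to any chosen bound $K$.

Our main result gives the largest limiting local power compatible with this guarantee when the three sample sizes grow proportionally, and constructs exact tests that attain it. With $n$ subjects, the guarantee is compatible with the full efficiency of the optimally weighted mean difference test if and only if $K=o(\sqrt{n\log n})$. The attaining tests keep their limiting level and local power for non-normal data with finite nonsingular covariance matrix.

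## 1 Introduction

In a paired study, some subjects are often measured under only one of the two conditions. The analyst can apply the paired *t*-test to the complete pairs, which is exact under normality, or use a test based on all observations. Li *et al.* (2021) [1], motivated by two cancer biomarker studies, proposed such a test and found in simulations that it was more powerful. Its justification is asymptotic. This leaves open whether the analyst can switch to an efficient test with a guarantee that neither validity nor power is lost at the sample size in hand.

We follow the notation of [1]. The pair $(Y_1,Y_2)$ has means $\mu_1,\mu_2$, variances $\sigma_1^2,\sigma_2^2$ and an unknown nonsingular covariance matrix $\Sigma$. We test $H_0:D=0$ against $D\ne0$, where $D=\mu_1-\mu_2$, at a fixed level $\alpha\in(0,1)$. The data have the following structure.

| | Both observed | Only $Y_1$ | Only $Y_2$ |
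|---|---|---|---|
| Subjects | $n_0\ge2$ | $n_1$ | $n_2$ |
| Sample means | $\bar Y_1^C,\ \bar Y_2^C$ | $\bar Y_1^I$ | $\bar Y_2^I$ |

The missingness pattern is independent of the outcomes, and we condition on it. We write $n=n_0+n_1+n_2$. The data are bivariate normal unless stated otherwise.

Lin and Stivers (1974) [2], Ekbohm (1976) [3] and Bhoj (1978) [4] proposed normal-theory statistics for this problem. Li *et al.* [1] studied the weighted mean difference (WMD) estimators
$$\hat D(w_1,w_2)=\{w_1\bar Y_1^C+(1-w_1)\bar Y_1^I\}-\{w_2\bar Y_2^C+(1-w_2)\bar Y_2^I\}$$
and derived the test $\mathrm{WMD_o}$ with asymptotically optimal weights. Amro and Pauly (2017) [5] gave a permutation test that is exact under an invariance assumption. Heß and Schmidt (2026) [6] gave a randomization test that is exact under the sharp null hypothesis and dominates the paired *t*-test in limiting local power.

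The closest finite-sample work concerns the common mean of two independent normal samples. Cohen and Sackrowitz (1977) [7] showed that the *t*-test based on one sample is admissible. They also showed that a similar test improves on it when the parameter space is restricted, for example by a lower bound on that sample's variance.

In this paper, we determine the exact trade-off between finite-sample improvement and asymptotic efficiency. Theorems 1 and 2 describe when improvement is possible. Theorem 3, the main result, considers tests that are at least as powerful as the paired *t*-test for every $\Sigma$ and every standardized effect up to $K_n$. For proportionally growing samples, it gives their best limiting power as a function of $\lim K_n^2/(n\log n)$. We know of no earlier result of this kind in either model. All proofs are in the appendices.

## 2 Methods

### 2.1 Limits on improving the paired *t*-test

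Let $X=Y_1-Y_2$ have variance $\sigma^2$, and let $d=|D|/\sigma$ be the standardized effect. Put
$$b_g=\frac{\operatorname{Cov}(Y_g,X)}{\sigma^2},\qquad \sigma_0^2=\operatorname{Var}(Y_2-b_2X),\qquad v=\frac{\max(\sigma_1,\sigma_2)}{\sigma},$$
and $b=(b_1,b_2)^T$. Then $b_1-b_2=1$, $b_1+b_2=(\sigma_1^2-\sigma_2^2)/\sigma^2$, $\sigma_g^2=b_g^2\sigma^2+\sigma_0^2$ and $v\ge1/2$.

For the differences $X_1,\dots,X_{n_0}$ of the complete pairs, let
$$r=\Big(\sum X_i^2\Big)^{1/2},\qquad Z=\sum X_i\big/r .$$
Under $H_0$, $Z$ is independent of $r$. Its distribution function $F$ has density proportional to $(1-x^2/n_0)^{(n_0-3)/2}$ on $|x|<\sqrt{n_0}$. The paired *t*-test $\phi_t$ rejects when $|Z|>z_0=F^{-1}(1-\alpha/2)$. As $n_0\to\infty$, $z_0\to z=\Phi^{-1}(1-\alpha/2)$.

For a possibly randomized test $\phi$, let $\Delta(\phi)=E\phi-E\phi_t$. We say that $\phi$ **improves on $\phi_t$ up to $K$** if it has level $\alpha$ and
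$$\Delta(\phi)>0\quad\text{for all }\mu_1,\mu_2,\Sigma\text{ with }0<d\le K .$$
By continuity of the power, such a test must be *exact*: it rejects with probability exactly $\alpha$ under every normal null distribution.

**Theorem 1.** *For normal data, let $\phi$ have level $\alpha$ and differ from $\phi_t$ on a set of positive measure.*

*(a) There is an alternative with $\Delta(\phi)<0$.*

*(b) If $n_1n_2=0$, then for every $K>0$ there is such an alternative with $d\le K$.*

### 2.2 An exact improvement in small samples

Suppose $n_1,n_2\ge1$. Let $W=\bar Y_1^I-\bar Y_2^I$, and let $s^2$ be the pooled sample variance of the two unpaired blocks. Let $Q$ be the maximum of $(F^{-1})'$ on $[1-3\alpha/4,\,1-\alpha/4]$. Given $0<K<\infty$, define
$$R=(2n_0+4+4K^2z_0^2)^{1/2},\qquad \varepsilon=\min\Big\{\frac\alpha4,\ \frac{z_0}{Q},\ \frac1{60\,QR(K+3)}\Big\},\qquad H=\operatorname{sign}(W)\frac{\varepsilon r}{r+Rs}.$$
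The **shift test** $\phi_S$ accepts $H_0$ when
$$\alpha/2\le F(Z)+H\le1-\alpha/2 .$$
It moves part of the type I error to the tail favored by the unpaired data. It accepts whenever $|Z|\le z_0-Q\varepsilon$ and rejects whenever $|Z|>z_0+Q\varepsilon$.

**Theorem 2.** *For normal data with $n_0\ge2$, $n_1,n_2\ge1$ and $n_1+n_2\ge5$, the shift test is exact and improves on $\phi_t$ up to $K$. For $0<d\le K$,*
$$\Delta(\phi_S)\ \ge\ \frac{\varepsilon z_0\,d^2}{2R(K+3)(1+v)^2}\,\exp\{-(n_0-z_0^2)d^2/2\}. \tag{1}$$

This gain is small. We next find the largest gain compatible with the same guarantee.

### 2.3 The power frontier

From now on, limits are taken as $n\to\infty$ with $n_g/n\to\lambda_g>0$ for $g=0,1,2$.

Let $A^*=\bar Y_2^C-b_2\bar X$ and $B^*=(\bar Y_1^I-A^*,\ \bar Y_2^I-A^*)^T$. Then $B^*$ has mean $Db$ and is uncorrelated with $\bar X$. Also
$$\frac{n_0}{\sigma^2}\operatorname{Cov}(B^*)\to\Gamma=\frac1{\sigma^2}\Big\{\operatorname{diag}\Big(\frac{\lambda_0\sigma_1^2}{\lambda_1},\frac{\lambda_0\sigma_2^2}{\lambda_2}\Big)+\sigma_0^2\mathbf 1\mathbf 1^T\Big\}.$$
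The estimators $\hat D(w_1,w_2)$ with real weights are exactly the unbiased linear combinations of $\bar X$ and $B^*$. Their smallest variance is therefore $\sigma^2/(n_0\Lambda_n)$, where
$$\Lambda_n\to\Lambda=1+b^T\Gamma^{-1}b>1 .$$

Let $U\sim N(h,1)$ and $U'\sim N(h\sqrt{\Lambda-1},1)$ be independent, and put $S=U+\sqrt{\Lambda-1}\,U'$. For $z<q\le\infty$, choose $\tau(q)$ so that $\{|U|\le q,\ |S|\le\tau(q)\}$ has probability $1-\alpha$ when $h=0$. Put $\tau(z)=\infty$, and define
$$\pi_q(h)=1-P_h\{|U|\le q,\ |S|\le\tau(q)\}.$$
For $h>0$, this is strictly increasing in $q$ (Appendix C).

At $|D|=h\sigma/\sqrt{n_0}$, the lower endpoint $\pi_z(h)$ is the limiting power of the paired *t*-test. The upper endpoint
$$\pi_\infty(h)=P\{|N(h\sqrt\Lambda,1)|>z\}$$
is that of the best WMD test with $\Sigma$ known. It is at least the limiting power of $\mathrm{WMD_o}$, whose weights are restricted to $[0,1]$.

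Let $\Pi_n(\phi;h,\Sigma)$ be the infimum of the power of $\phi$ over all $(\mu_1,\mu_2)$ with $|D|=h\sigma/\sqrt{n_0}$.

**Theorem 3.** *Let $0<K_n<\infty$, suppose that $K_n^2/(n\log n)\to\kappa\in[0,\infty]$, and put*
$$q=\sqrt{z^2+1/\kappa}\ \in[z,\infty].$$

*(a) For normal data, let $\phi_n$ be any level $\alpha$ tests with $\Delta(\phi_n)\ge0$ whenever $0<d\le K_n$. Then, for all $h>0$ and $\Sigma$,*
$$\limsup_n\Pi_n(\phi_n;h,\Sigma)\le\pi_q(h).$$

*(b) There are nonrandomized tests $\phi_n^*$ that, for normal data, are exact and improve on $\phi_t$ up to $K_n$ at every sample size covered by Theorem 2, and that satisfy*
$$\Pi_n(\phi^*_n;h,\Sigma)\to\pi_q(h)\quad\text{for all }h>0\text{ and }\Sigma .$$

*(c) Let $(Y_1-\mu_1,Y_2-\mu_2)$ have any fixed centered distribution with finite nonsingular covariance matrix $\Sigma$, and let $|D|=h\sigma/\sqrt{n_0}$ with $h\ge0$. Then $E\phi_n^*\to\pi_q(h)$. In particular, the limiting type I error rate is $\alpha$.*

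Passing to subsequences and using the strict monotonicity of $\pi_q$ gives the following.

**Corollary.** *For normal data and proportionally growing samples, there are tests that improve on $\phi_t$ up to $K_n$ for all large $n$ and have the fully efficient limiting power $\pi_\infty$ if and only if $K_n=o(\sqrt{n\log n})$.*

### 2.4 The guarded WMD test

We now construct the tests that attain the frontier. Fix $K$, $L>1$ and $q$ with $z_0+Q\varepsilon<q<\sqrt{n_0}$. Put $m=n_0-q^2$ and $k=\lceil\sqrt n\rceil$, and assume $\min_g n_g\ge k+4$. Order the subjects without reference to their outcomes.

For $g=1,2$, let $\xi_{g,j}$, $1\le j<n_g$, be the Helmert residuals of unpaired block $g$. For observations $y_1,y_2,\dots$, these are $\sqrt{j/(j+1)}\,(y_{j+1}-\bar y_j)$.

In the complete pairs, regress $Y_2$ on $(1,X)$. Let $A'$ be the fitted intercept and $\xi_{0,0},\dots,\xi_{0,n_0-3}$ the recursive residuals [8]. These are the errors in predicting each response from the least squares fit to the preceding pairs, scaled to have variance $\sigma_0^2$. For discrete data, quantities left undefined by ties are set to zero.

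When $|Z|\le q$, define
$$A=A'+\xi_{0,0}\Big(\frac1m-\frac1{n_0-Z^2}\Big)^{1/2},$$
and otherwise put $A=A'$. Let
$$B_0=\begin{pmatrix}\bar Y_1^I-A\\ \bar Y_2^I-A\end{pmatrix},\qquad B_j=\begin{pmatrix}\xi_{1,j}/\sqrt{n_1}-\xi_{0,j}/\sqrt m\\ \xi_{2,j}/\sqrt{n_2}-\xi_{0,j}/\sqrt m\end{pmatrix}\ (1\le j\le k),\qquad \hat\Omega=\frac1{k+1}\sum_{j=0}^kB_jB_j^T .$$
Let $\hat\sigma^2=r^2/n_0$, and for $g=0,1,2$ let $\hat\sigma_g^2$ be the average of $\xi_{g,j}^2$ over $j>k$. Put
$$\hat\Gamma=\frac{n_0\hat\Omega}{\hat\sigma^2},\qquad \hat b=\frac{\hat\sigma_1^2-\hat\sigma_2^2}{2\hat\sigma^2}\binom11+\frac12\binom1{-1},\qquad a=\hat\Gamma^{-1/2}\hat b,\qquad \zeta=\hat\Omega^{-1/2}B_0 .$$
The statistic
$$T=Z+a^T\zeta=\frac{\sqrt{n_0}}{\hat\sigma}\big(\bar X+\hat b^T\hat\Gamma^{-1}B_0\big)$$
is asymptotically a multiple of the optimally weighted mean difference. We use it on the event
$$\mathcal A=\big\{L^{-1}I\preceq\hat\Gamma\preceq LI,\quad \max_g\hat\sigma_g\le L\hat\sigma,\quad|\zeta|\le L\big\}.$$

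To find its critical value, let $Z^\circ\sim F$. Independently, let $\zeta^\circ$ consist of the first two coordinates of a uniform point on the sphere of radius $\sqrt{k+1}$ in $\mathbb R^{k+1}$. For fixed $a$, let $\tau_n=\tau_n(a)$ be the smallest solution of
$$P\big(|Z^\circ|\le q,\ |Z^\circ+a^T\zeta^\circ|\le\tau_n\ \big|\ |\zeta^\circ|\le L\big)=1-\alpha. \tag{2}$$
A solution exists because $q>z_0$.

The **guarded WMD test** $\phi_G$ is as follows.

1. If $|Z|>q$, reject.
2. If $|Z|\le q$ and $\mathcal A$ occurs, reject when $|T|>\tau_n(a)$.
3. Otherwise, use the shift test.

**Theorem 4.** *(a) For normal data, $\phi_G$ is exact whenever it is defined.*

*(b) Fix $q>z$ and $L>1$, and take $K=K_n$ with*
$$\limsup_n\frac{(q^2-z^2)K_n^2}{n\log n}<1 .$$
*For normal data, $\phi_G$ improves on $\phi_t$ up to $K_n$ for all $n$ beyond a threshold that does not depend on $\mu_1,\mu_2,\Sigma$.*

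*(c) Let $q_n\to q\in(z,\infty]$ with $q_n\le\log n$, and let $L_n\to\infty$. In the model of Theorem 3(c), the test with these tuning constants satisfies $E\phi_G\to\pi_q(h)$.*

### 2.5 Relationships to existing methods

Theorems 1(a) and 2 are counterparts of the results of [7] for partially paired data. The proof of Theorem 1(a) uses Stein's method of distant alternatives [9], and Theorem 3(a) rests on a quantitative form of that method. Theorem 1(b) is the classical optimality of the *t*-test in a suitable submodel.

Dividing $\alpha$ between the tails according to outside information goes back to Pratt [10]. Hoff [11] develops versions in which independent data choose the division. Building exact pivots from residual contrasts is Scheffé's device [12]. Exact tests with weights that are independent of the pivots under $H_0$ have been used to recover interblock information [13].

The new part of the guarded test is the combination of the cap $q$, the event $\mathcal A$ and the fallback to $\phi_S$. The first two make the possible loss from estimated weights smaller than the gain (1), uniformly in $\Sigma$, over the largest possible range of effects.

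## 3 Examples

### 3.1 Missing values in one group

In the prostate cancer study of [1], every patient had a baseline measurement, so $n_1n_2=0$. For normal data with this design, Theorem 1(b) applies. Any valid test other than the paired *t*-test has lower power at arbitrarily small effects for some covariance matrices. A guaranteed gain in this design requires an assumption on $\Sigma$.

### 3.2 Missing values in both groups

Suppose each measurement is missing independently with probability $1/2$, so that $\lambda_0=\lambda_1=\lambda_2$. With equal variances and correlation $\rho$, we have $\Lambda=2-\rho$. For $\rho=0.6$, $\alpha=0.05$ and $h=2.5$, the limiting powers are $\pi_z\approx0.71$ and $\pi_\infty\approx0.84$.

Take $K_n=\sqrt n$. The tests $\phi_n^*$ have limiting power about $0.84$. For normal data, they are also exact and strictly more powerful than the paired *t*-test for every $\Sigma$ and every nonzero effect of at most $\sqrt n$ standard deviations.

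## 4 Discussion

For normal data with proportionally many unpaired observations in both groups, the efficiency of optimal weighting can be combined with exact size and a finite-sample power guarantee. The admissibility of the paired *t*-test limits efficiency only when the guarantee must cover effects of order $\sqrt{n\log n}$ or larger. Theorem 3 gives the cost exactly.

The results have several limitations. The finite-sample statements require normality, and the limiting powers are pointwise in the distribution. For non-normal data, nonlinear adjustments can outperform the WMD class [14]. Designs with $n_1,n_2\ge1$ and $n_1+n_2\le4$ are not covered by Theorem 2.

We have not computed the threshold in Theorem 4(b), and for small $n$ the test $\phi_n^*$ is the shift test. Finally, the guarded test, like Scheffé's, depends on the ordering of the subjects, although its power does not.

## Appendix A. Proof of Theorem 1

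The joint density of $X_1,\dots,X_{n_0}$ is
$$(2\pi\sigma^2)^{-n_0/2}\exp\Big(-\frac{r^2}{2\sigma^2}+\frac{DrZ}{\sigma^2}-\frac{n_0d^2}2\Big). \tag{3}$$
We write $P_0$ and $E_0$ for probability and expectation under $H_0$.

**Lemma 1.** *(i) If $r\sim\chi_{n_0}$ and $y\ge0$, then $Ee^{yr}\le\exp(y^2/2+y\sqrt{n_0})$. Consequently,*
$$E(1-\phi_t)\le\exp\{-n_0d^2/2+z_0^2d^2/2+z_0d\sqrt{n_0}\}. \tag{4}$$

*(ii) Given $r_0,q,d>0$, take $D=r_0/q$ and $\sigma=r_0/(dq)$. On $\{Z\ge q,\ |r/r_0-1|\le\eta\}$, the density (3) is at least*
$$(2\pi\sigma^2)^{-n_0/2}\exp\{-n_0d^2/2+(1-\eta^2)q^2d^2/2\}.$$

*Proof.* A 1-Lipschitz function $f$ of a standard normal vector satisfies $Ee^{y(f-Ef)}\le e^{y^2/2}$ [15, Theorem 5.5]. Apply this to the norm, whose mean is at most $\sqrt{n_0}$. Then (4) follows from (3).

For (ii), put $u=r/r_0$. The first two terms in the exponent of (3) total at least $q^2d^2(u-u^2/2)=q^2d^2\{1-(u-1)^2\}/2$. ∎

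**Part (a).** If $\phi\ge\phi_t$ almost everywhere, the level constraint forces equality. Hence $\{\phi<1,\ |Z|>z_0\}$ has positive measure. After changing the sign of the data if necessary, there are $q>z_0$, $r_0>0$ and $\eta>0$ with $(1-\eta^2)q^2>z_0^2$, and a bounded set
$$\mathcal E\subset\{Z\ge q,\ |r/r_0-1|\le\eta\}\quad\text{with}\quad\int_{\mathcal E}(1-\phi)>0.$$

Choose $D$ and $\sigma$ as in Lemma 1(ii), and take $Y_2\sim N(0,1)$ independent of $X$. Let $d\to\infty$, so that $D$ is fixed and $\sigma\to0$. The joint density of the paired $Y_2$ values and the unpaired observations stays bounded below on $\mathcal E$. Thus $E(1-\phi)$ is at least a positive constant times $\exp\{-n_0d^2/2+(1-\eta^2)q^2d^2/2\}$. This eventually exceeds (4).

**Part (b).** By symmetry, assume $n_2=0$. Take $Y_1\sim N(0,1)$ independent of $X$. Then $\bar\phi=E(\phi\mid X_1,\dots,X_{n_0})$ does not depend on $(D,\sigma)$.

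Suppose $\Delta(\phi)\ge0$ for $0<d\le K$. Then $E_0\bar\phi=\alpha$ for every $\sigma$, and completeness of $r$ gives $E_0(\bar\phi\mid r)=\alpha$. With $\sigma=1$, the average of $\Delta(\phi)$ at $D=\pm K$ is
$$e^{-n_0K^2/2}E_0\big[(\bar\phi-\phi_t)\{\cosh(KrZ)-\cosh(Krz_0)\}\big].$$
The integrand is nonpositive, so $\bar\phi=\phi_t$ almost everywhere. Since $\phi_t$ takes only the values 0 and 1, also $\phi=\phi_t$ almost everywhere, a contradiction. ∎

## Appendix B. Proof of Theorem 2

Under $H_0$, $F(Z)$ is uniform and independent of $H$, and $|H|\le\alpha/4$. Hence $\phi_S$ is exact.

By scale and sign invariance, take $\sigma=1$ and $D=d\in(0,K]$. Put $x(u)=F^{-1}(1-\alpha/2+u)$ and $t=|H|$. By (3), we may take $r\sim\chi_{n_0}$ and $Z\sim F$, and weight by $e^{drZ-n_0d^2/2}$. Given $(r,s)$, the weighted change in rejection probability is $e^{-n_0d^2/2}$ times
$$\int_0^t\{e^{drx(-u)}-e^{-drx(u)}\}\,du\quad\text{if }W>0,\qquad \int_0^t\{e^{-drx(-u)}-e^{drx(u)}\}\,du\quad\text{if }W<0 .$$
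The variable $W$ is independent of $(r,s,Z)$. With $p=E\operatorname{sign}(W)\geq 0$, we obtain
$$e^{n_0d^2/2}\Delta(\phi_S)=E\int_0^t\Big[p\{\sinh(drx(u))+\sinh(drx(-u))\}-\{\cosh(drx(u))-\cosh(drx(-u))\}\Big]du .$$
Put $z_1=z_0+Q\varepsilon\le2z_0$. For $0\le u\le\varepsilon$, we have $0\le x(-u)\le z_0\le x(u)\le z_1$ and $x(u)-x(-u)\le2Qu$. Therefore
$$e^{n_0d^2/2}\Delta(\phi_S)\ge p\,E\{t\sinh(drz_0)\}-dQ\,E\{rt^2\sinh(drz_1)\}. \tag{5}$$

Let $G(y)=E\{r\sinh(yr)\}$. Let $E_y$ denote expectation when the law of $r$ is reweighted by $r\sinh(yr)/G(y)$, so that its density is proportional to $r^{n_0}\sinh(yr)e^{-r^2/2}$. Integration by parts and $u\coth u\le1+u$ give
$$E_yr^2=n_0+1+E_y\{yr\coth(yr)\}\le n_0+2+y^2/2+E_yr^2/2 .$$
Thus $E_yr^2\le R^2$ for $0<y\le2Kz_0$. In the same range, $(\log G)'(y)=E_y\{r\coth(yr)\}\le1/y+R$. Hence
$$G(dz_1)\le2e^{RKQ\varepsilon}G(dz_0)\le2e^{1/60}G(dz_0).$$

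Since $Es\le v$, Jensen's inequality gives
$$E\{t\sinh(drz_0)\}=\varepsilon G(dz_0)\,E_{dz_0}\frac1{r+Rs}\ge\frac{\varepsilon G(dz_0)}{R(1+v)} .$$
Next, $|\sigma_1-\sigma_2|\le1$. So $s^2$ is stochastically at least $(v-1)_+^2\chi^2_f/f$, where $f=n_1+n_2-2\ge3$. This gives $Es^{-2}\le3/(v-1)_+^2$, and
$$E\{rt^2\sinh(drz_1)\}\le\varepsilon^2G(dz_1)\min\Big\{1,\frac3{(v-1)_+^2}\Big\}\le\frac{14\,\varepsilon^2G(dz_1)}{(1+v)^2}.$$
Finally, $\operatorname{Var}W\le2v^2$, and $2\Phi(u)-1\ge\frac23\min(u,1)$ for $u\ge0$. Since $v\ge1/2$, it follows that $p\ge d/\{(K+3)(1+v)\}$.

Substituting in (5),
$$e^{n_0d^2/2}\Delta(\phi_S)\ge\frac{\varepsilon d\,G(dz_0)}{(1+v)^2}\Big\{\frac1{R(K+3)}-28e^{1/60}Q\varepsilon\Big\}\ge\frac{\varepsilon d\,G(dz_0)}{2R(K+3)(1+v)^2}.$$
The variable $r$ is stochastically at least $|N|$ for a standard normal $N$. So $G(y)\ge E\{N\sinh(yN)\}=ye^{y^2/2}$, which proves (1). ∎

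## Appendix C. Proof of Theorem 3(a)

**Properties of $\pi_q$.** Let $\mathcal R_q=\{|U|\le q,\ |S|\le\tau(q)\}$, and let $q<q'$. The two differences between $\mathcal R_q$ and $\mathcal R_{q'}$ are symmetric sets of equal, positive null probability. On $\mathcal R_q\setminus\mathcal R_{q'}$ we have $|S|>\tau(q')$. On $\mathcal R_{q'}\setminus\mathcal R_q$ we have $|S|\le\tau(q')$ and $q<|U|\le q'$.

The likelihood ratio is $\exp(hS-h^2\Lambda/2)$. It follows that $\pi_{q'}(h)>\pi_q(h)$ for $h>0$, and that $\pi_{q'}(h)\to\pi_q(h)$ as $q'\downarrow q$.

**Large paired statistics force rejection.** Fix $\Sigma$, rescale so that $\sigma=1$, and let $P_0$ have both means zero. Suppose $q<\infty$ and fix a finite $q'>q$. We claim that
$$E_0\{(1-\phi_n);\ |Z|>q'\}\to0. \tag{6}$$
Suppose not. Passing to a subsequence and changing signs if necessary, $E_0\{(1-\phi_n);\mathcal E_n\}$ is bounded away from zero, where
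$$\mathcal E_n=\{Z>q',\ |r/\sqrt{n_0}-1|\le\eta,\ \text{sum of squares of all observations}\le Cn\}.$$
By the law of large numbers, this holds for every fixed $\eta>0$ and a large fixed $C$.

Choose $\gamma$ with $1/(q'^2-z^2)<\gamma<\kappa$, and put $d^2=\gamma n\log n$. Then $d\le K_n$ for large $n$. Apply Lemma 1(ii) with $r_0=\sqrt{n_0}$ and $q'$, and take $Y_2\sim N(0,n)$ independent of $X$. Under this alternative, $\operatorname{Var}X\to0$ and $D=O(\sqrt n)$.

Apart from the $X_i$, the data consist of $n$ independent coordinates: the paired $Y_2$ values and the unpaired observations. Their variances are $n+o(1)$ and their means are $0$ or $D$. On $\mathcal E_n$, their joint density is at least $n^{-n/2}e^{-O(n)}$. The density of all the data under $P_0$ is at most $e^{O(n)}$. Hence, at this alternative,
$$E(1-\phi_n)\ge\exp\{-n_0d^2/2+(1-\eta^2)q'^2d^2/2-\tfrac12n\log n-O(n)\}.$$
The logarithm of the ratio of this bound to (4) is
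$$\tfrac12\big[\gamma\{(1-\eta^2)q'^2-z^2\}-1+o(1)\big]\,n\log n .$$
For small $\eta$ this tends to infinity. That contradicts $\Delta(\phi_n)\ge0$ and proves (6).

**The power bound.** Let $\hat D^*$ be the minimum variance WMD estimator with real weights at $\Sigma$, and put $S_n=\sqrt{n_0}\,\Lambda_n\hat D^*$. By optimality of the weights and symmetry within blocks, $\hat D^*$ has the same covariance with every observation of a given group. Also $\operatorname{Cov}(\bar X,\hat D^*)=\operatorname{Var}\hat D^*$.

Tilting $P_0$ by $\exp(\pm hS_n-h^2\Lambda_n/2)$ therefore gives a distribution in the model, with covariance $\Sigma$ and $D=\pm h/\sqrt{n_0}$. Under $P_0$, $(Z,S_n)$ converges in distribution to $(U,S)$ with $h=0$.

The average type II error at these two alternatives is $e^{-h^2\Lambda_n/2}E_0\{(1-\phi_n)\cosh(hS_n)\}$. Put $\tau=\tau(q')$. The level constraint and (6) give
$$E_0\{(1-\phi_n)\cosh(hS_n)\}\ge(1-\alpha)\cosh(h\tau)-E_0\big[\{\cosh(h\tau)-\cosh(hS_n)\}_+;\ |Z|\le q'\big]-o(1).$$
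The right side converges to $E_0\{\cosh(hS);\mathcal R_{q'}\}=e^{h^2\Lambda/2}\{1-\pi_{q'}(h)\}$. Thus $\limsup\Pi_n\le\pi_{q'}(h)$, and we let $q'\downarrow q$. If $q=\infty$, the same calculation applies with $q'=\infty$, without (6). ∎

## Appendix D. Proof of Theorem 4

### D.1 Exactness

Given the $X_i$, the recursive residuals are independent $N(0,\sigma_0^2)$ variables, independent of
$$A'\sim N\big(\mu_2-b_2D,\ \sigma_0^2/(n_0-Z^2)\big).$$
On $\{|Z|\le q\}$, the conditional variance of $A$ is therefore $\sigma_0^2/m$. On this event, the conditional joint law of $B_0$ and the residuals $\xi_{g,j}$, $j\ge1$, does not depend on the $X_i$. Under that law, $B_0$ is independent of these residuals, and
$$B_0\sim N(Db,\Omega),\qquad B_1,\dots,B_k\ \text{i.i.d. }N(0,\Omega),\qquad \Omega=\operatorname{diag}\Big(\frac{\sigma_1^2}{n_1},\frac{\sigma_2^2}{n_2}\Big)+\frac{\sigma_0^2}m\mathbf 1\mathbf 1^T .$$

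Since $W=B_{0,1}-B_{0,2}$, both $\phi_G$ and $\phi_S$ are functions of these variables and the $X_i$. Both reject when $|Z|>q$. We may therefore compute their rejection probabilities as if these variables had the above law and were independent of the $X_i$ everywhere. We do so in D.1 and D.2.

Let $\mathcal C$ be the $\sigma$-field generated by $(r,\hat\Omega,\hat\sigma_0,\hat\sigma_1,\hat\sigma_2)$, so that $a$ is $\mathcal C$-measurable. Under $H_0$, the law of the matrix with rows $B_0^T,\dots,B_k^T$ is invariant under left multiplication by orthogonal matrices. Hence, given $\mathcal C$, the pair $(Z,\zeta)$ has the law of $(Z^\circ,\zeta^\circ)$. Put
$$\psi=\phi_G-\phi_S=1_{\mathcal A}\big(1\{\phi_S\text{ accepts}\}-1\{|Z|\le q,\ |T|\le\tau_n\}\big).$$
Each of its two terms has conditional null expectation $(1-\alpha)P_0(\mathcal A\mid\mathcal C)$. For the first, this holds because $Z$ is independent of $(H,1_{\mathcal A},\mathcal C)$. For the second, it follows from (2). Thus
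$$E_0(\psi\mid\mathcal C)=0, \tag{7}$$
and part (a) follows from the exactness of $\phi_S$.

### D.2 Improvement

By invariance, take $\sigma=1$ and $D=d\in(0,K_n]$. Positive constants $c,C$, and the meaning of "large $n$", may depend on $\alpha,q,L$ and the sequences $n_g,K_n$. They never depend on $d$ or $\Sigma$.

The density of $Z$ converges locally uniformly to the normal density, so $Q$ has a finite positive limit. Also $K_n=O(\sqrt{n\log n})$. Hence $\varepsilon\to0$, and (1) gives
$$\Delta(\phi_S)\ge n^{-C}v^{-2}d^2\exp\{-(n_0-z_0^2)d^2/2\}. \tag{8}$$
Since $\Delta(\phi_G)=\Delta(\phi_S)+E\psi$, it suffices to show that $-E\psi$ is smaller than the right side of (8). We use the following consequence of Chernoff's bound:
$$P(\chi_f^2/f\le x)\le(3x)^{j/2}\qquad(x>0,\ 0\le j\le f). \tag{9}$$

**Situation 1: $d\le(\log n)/\sqrt n$.**

Put $h=\sqrt{n_0}\,d$ and $\Gamma_n=n_0\Omega$. The likelihood ratio against $D=0$ is $\exp(hT^*-J/2)$, where
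$$T^*=\hat\sigma\big(Z+b^T\Gamma_n^{-1}\hat\Gamma^{1/2}\zeta\big),\qquad J=d^2(n_0+b^T\Omega^{-1}b)\le nd^2 .$$
The inequality uses $\Omega\succeq\operatorname{diag}(\sigma_g^2/n_g)$ and $b_g^2\le\sigma_g^2$.

Changing all signs preserves $P_0$ and $\psi$, and reverses $T^*$. Therefore
$$E\psi=E_0(\psi M),\qquad M=e^{-J/2}\cosh(hT^*).$$
Under $P_0$, $hT^*\sim N(0,J)$, so $E_0(M-1)^2=\cosh J-1\le J^2e^J$.

For $0<\eta\le1/2$, define the $\mathcal C$-measurable event
$$\mathcal T=\big\{|\hat\sigma^2-1|\le\eta,\ \ \max_g|\hat\sigma_g^2/\sigma_g^2-1|\le\eta,\ \ \|\Omega^{-1/2}\hat\Omega\Omega^{-1/2}-I\|\le\eta\big\}.$$
On $\mathcal A\cap\mathcal T$, the $\sigma_g$, $b$, $\Gamma_n$ and $\Gamma_n^{-1}$ are bounded, and $|\hat b-b|+\|\hat\Gamma-\Gamma_n\|\le C\eta$. Hence there is a constant $C_0$, independent of $\eta$, such that
$$|T^*-T|\le C_0\eta\quad\text{on }\mathcal T\cap\{\psi\ne0\}. \tag{10}$$

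We claim that there is $c_0>0$ such that, for large $n$,
$$E_0\{\psi_+(|T|-\tau_n)\mid\mathcal C\}\ge c_0 \tag{11}$$
whenever the conditions on $\hat\Gamma$ and $\hat\sigma_g$ in $\mathcal A$ hold. Under these conditions, $c\le|a|\le C$ and $\tau_n\le q+L|a|$. The left side of (11) is at least
$$E\{(|Z^\circ+a^T\zeta^\circ|-\tau_n)_+;\ |Z^\circ|\le z_0-Q\varepsilon,\ |\zeta^\circ|\le L\}.$$
Suppose this tends to zero along a sequence. Take a subsequence with $a\to a_\infty\ne0$ and $\tau_n\to\tau$. Since $(Z^\circ,\zeta^\circ)$ converges in distribution to a standard normal vector $(U,V)$ in $\mathbb R^3$, we must have $\tau\ge z+L|a_\infty|$. Because $q>z$, this implies
$$P\big(|U|\le q,\ |U+a_\infty^TV|\le\tau\ \big|\ |V|\le L\big)>P(|U|\le z)=1-\alpha .$$
This contradicts the limit of (2) and proves (11).

Now fix $\eta$ with $2C_0\eta\le c_0$. By (7), $\psi_+$ and $\psi_-$ have the same conditional mean $w\le1$. Also $|T|\le\tau_n$ wherever $\psi_-=1$. On $\mathcal T$, Jensen's inequality, (10) and (11) give
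$$E_0\{\psi\cosh(hT^*)\mid\mathcal C\}\ge w\big[\cosh\{h(\tau_n+c_0-C_0\eta)\}-\cosh\{h(\tau_n+C_0\eta)\}\big]\ge0 .$$
If the conditions for (11) fail, then $\psi=0$. Thus $E_0(\psi M;\mathcal T)\ge0$.

Chernoff's bound gives $P_0(\mathcal T^c)\le Ce^{-c\sqrt n}$ uniformly in $\Sigma$. By (9), $P_0(\mathcal A)\le E_0(3L^2\hat\sigma^2/v^2)^4\le Cv^{-8}$. Using (7) and the Cauchy–Schwarz inequality,
$$-E\psi\le\big|E_0\{\psi(M-1);\mathcal T^c\}\big|\le P_0(\mathcal A)^{1/4}P_0(\mathcal T^c)^{1/4}Je^{J/2}\le Cv^{-2}nd^2e^{(\log n)^2/2-c\sqrt n}.$$
The right side of (8) is at least $n^{-C}v^{-2}d^2e^{-(\log n)^2/2}$, which is larger for large $n$.

**Reduction for $d>(\log n)/\sqrt n$.**

Define the nondecreasing functions
$$p_1(x)=P\big(|B_0|\le L^{3/2}x/\sqrt{n_0}\big),\qquad p_2(x)=P\big(\max_g\hat\sigma_g\le Lx\big).$$
On $\mathcal A$, $|B_0|^2\le\|\hat\Omega\||\zeta|^2\le L^3\hat\sigma^2/n_0$. By independence and (3),
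$$-E\psi\le P(\mathcal A,\ |Z|\le q)\le e^{-n_0d^2/2}E_0\{e^{dqr}p_1(\hat\sigma)p_2(\hat\sigma)\}.$$
By (9), $p_2(x)\le Cx^2/v^2$.

Put $u=\sqrt n+d$ and $x_*=C_1u/\sqrt{n_0}$. We have $\hat\sigma^2\le e^r$ and $1\{\hat\sigma>x_*\}\le e^{ur-C_1u^2}$. For a large fixed $C_1$, Lemma 1(i) shows that $\{\hat\sigma>x_*\}$ contributes at most $Cv^{-2}e^{-n}$ to the last expectation. The complementary event contributes at most $p_1(x_*)p_2(x_*)\exp(d^2q^2/2+dq\sqrt n)$.

In view of (8), it remains to prove
$$v^2p_1(x_*)p_2(x_*)\exp\{(q^2-z_0^2)d^2/2+dq\sqrt n\}\le e^{-c(\log n)^2}. \tag{12}$$
Choose $g\in\{1,2\}$ with $|b_g|\ge1/2$. The coordinate $B_{0,g}$ is normal, with mean $db_g$ and variance at most $C(b_g^2+\sigma_0^2)/n\le Cv^2/n$.

**Situation 2: $(\log n)/\sqrt n<d\le\sqrt n$.**

Here $x_*\le C$, and the exponent in (12) is at most $C_2\sqrt n\,d\le C_2n$.

Each variance estimate has at least $cn$ degrees of freedom. By (9), there is a constant $v_0$ such that $v^2p_2(x_*)\le e^{-(C_2+1)n}$ whenever $v>v_0$. This gives (12) for $v>v_0$.

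For $v\le v_0$, the normal tail bound for $B_{0,g}$ gives $p_1(x_*)\le e^{-cnd^2}$. The left side of (12) is then at most $v_0^2\exp(-cnd^2+C_2\sqrt n\,d)$. Since $\sqrt n\,d>\log n$, (12) follows.

**Situation 3: $\sqrt n<d\le K_n$.**

Here $x_*\le C\sqrt{\log n}$. By the hypothesis on $K_n$, the exponent in (12) is at most $\frac\gamma2n\log n$ for some fixed $\gamma\in(0,1)$. Put $\nu=(1-\gamma)/4$.

First suppose $\sigma_0\ge n^{1/2-\nu}$. The three variance estimates are independent, their degrees of freedom total $f=n-O(\sqrt n)$, and $\sigma_1,\sigma_2\ge\sigma_0$. By (9),
$$v^2p_2(x_*)\le(Cx_*)^f\sigma_0^{-(f-2)}\le\exp\{-(\tfrac12-\nu-o(1))\,n\log n\}.$$
Since $\frac12-\nu>\frac\gamma2$, (12) holds.

Now suppose $\sigma_0<n^{1/2-\nu}$. Then $\operatorname{Var}B_{0,g}\le Cb_g^2n^{-2\nu}$, while the radius in $p_1(x_*)$ tends to zero. Hence
$$p_1(x_*)\le\exp(-cd^2n^{2\nu})\le\exp(-cn^{1+2\nu}).$$
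Together with $v^2p_2(x_*)\le C\log n$, this gives (12) and completes part (b).

### D.3 Limiting power

We return to the actual data and drop normality. Realize the three centered blocks as initial segments of independent infinite i.i.d. sequences. The residuals do not depend on $\mu_1,\mu_2$.

Under finite second moments, the running means and regression coefficients converge almost surely. The prediction leverages tend to zero, because $(X_j-D)^2/j\to0$ almost surely. Each residual sequence therefore differs from the corresponding i.i.d. centered errors by terms whose running mean square tends to zero.

Moreover, $A'-A^*=o_p(1)\bar X=o_p(n^{-1/2})$ and $A-A'=O_p(q_n/n)$. Thus $B_0=B^*+o_p(n^{-1/2})$, and the term $j=0$ is negligible in $\hat\Gamma$. The law of large numbers now gives, in probability,
$$\hat\sigma\to\sigma,\qquad\hat\sigma_g\to\sigma_g,\qquad\hat\Gamma\to\Gamma,\qquad a\to a_\infty=\Gamma^{-1/2}b .$$

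By the central limit theorem, $(Z,\zeta)$ converges to a normal vector with mean $\pm h(1,a_\infty^T)^T$ and identity covariance matrix. Since $|a_\infty|^2=\Lambda-1$, the pair $(Z,T)$ converges to $\pm(U,S)$. Since $L_n\to\infty$, $P(\mathcal A)\to1$.

Finally, (2) gives $\tau_n(a)\to\tau(q)$ in probability, because the limiting acceptance probability is continuous and strictly increasing in the critical value. Hence $E\phi_G\to\pi_q(h)$. ∎

## Appendix E. Proof of Theorem 3(b) and (c)

If $\kappa=\infty$, take $\phi_n^*=\phi_S$ with $K=K_n$. Theorem 2 gives exactness and improvement. Since $Q\varepsilon\to0$, the limiting power is $\pi_z(h)$, with or without normality.

If $\kappa<\infty$, choose finite $q_j\in(z,q)$ increasing to $q$, and put $L_j=j+1$. Then $(q_j^2-z^2)\kappa<1$. By Theorem 4(b), there are integers $N_1<N_2<\cdots$ with $q_j\le\log N_j$ and the following property: for all $n\ge N_j$, the guarded test with constants $(K_n,q_j,L_j)$ is defined and improves on $\phi_t$ up to $K_n$.

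Let $\phi_n^*$ be this test when $N_j\le n<N_{j+1}$, and the shift test when $n<N_1$. Theorems 2 and 4(a,b) give exactness and improvement at every sample size covered by Theorem 2. Theorem 4(c) gives the limiting power at $D=\pm h\sigma/\sqrt{n_0}$, for normal and non-normal data. The tests are invariant under a common shift of all observations, so this limit is also that of $\Pi_n$. ∎
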